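Claude

*Autonomous unpublished manuscript*

# One-Sided Repartitioning in Least Squares Q-Learning for Optimal Stopping

**Abstract**

The least squares Q-learning algorithm of Yu and Bertsekas relabels every past sample as "stop" or "continue" at every iteration. We ask which labels actually have to be revisited, and find that the two kinds behave very differently. Continue labels may be frozen at will, for every discount factor $\alpha<1$. The fraction of stop labels that may be frozen is of order $1-\alpha$ in the worst case, and we determine it within a factor of four. For $\alpha\le 0.97$, no label ever needs to be revisited.

## 1 Introduction

In a discounted optimal stopping problem with many states, it is common to approximate the cost of continuing by a linear combination of features. Tsitsiklis and Van Roy [TV99] showed that the resulting projected Bellman equation has a unique solution, and computed it by stochastic approximation. A scaled version of their method is due to Choi and Van Roy [CV06], and finite-time bounds for the original method are due to Bhandari, Russo, and Singal [BRS18].

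Yu and Bertsekas [YB07] solve the same equation by repeated regression on all the transitions observed so far. Their iterates stay within $O(1/t)$ of the solution of the empirical equation. The price is *repartitioning*: every sample is stored, and its label, stop or continue, is recomputed at every iteration. A sample whose label is frozen can instead be absorbed into running sums and discarded. Section 4.1 of [YB07] proposes freezing each label at once, or after a fixed time window, and leaves the convergence of these variants open.

Freezing at once is closely related to the single time scale stochastic Newton–Raphson method, whose general convergence for nonlinear problems is listed as open by Devraj and Meyn [DM17, Section 2.3.1]. Their Zap method sidesteps the difficulty by forgetting old labels on a faster time scale. Chen, Devraj, Bušić, and Meyn [CDBM19] prove its convergence for optimal stopping, assuming bounded iterates and a density condition. We know of no published convergence theorem for the regression algorithm with frozen labels.

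These schemes treat a label according to its age. We ask instead *which labels can be frozen safely*, and we allow completely arbitrary rules. Suppose that at each state at most a fraction $\varepsilon$ of the samples are frozen with the label stop, and put no restriction on continue labels. We prove that the algorithm

$$\text{converges if }\ \varepsilon\le 32\,\frac{1-\alpha}{\alpha},\qquad\text{and can fail to converge if }\ \varepsilon\ge 126\,\frac{1-\alpha}{\alpha}.$$

The first statement holds for any number of states and features, and the second needs only two features. In particular, a sample may be discarded the first time it is labelled continue, whatever the discount factor. A slightly sharper form of the first statement shows that every rule, including the variants of [YB07, Section 4.1], converges when $\alpha\le0.97$.

The proof passes to limit paths in logarithmic time, as in the o.d.e. method [Bor08]. We then use a small gain argument in the sense of Zames [Zam66], applied to the *velocity* of a path rather than to its distance from the solution. The asymmetry between the labels comes from two Hardy-type inequalities. Our counterexamples cycle through phases of geometrically growing length, as does Shapley's example for fictitious play [Sha64].

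Section 2 fixes the notation. In Section 3, we define the algorithm, prove its convergence, and compare it with full repartitioning. In Section 4, we give two counterexamples, the second of which concerns time windows.

## 2 The Projected Equation for Optimal Stopping

Consider an irreducible Markov chain with $n$ states, transition probabilities $p_{ij}$, and steady-state distribution $\pi$. Stopping at $i$ costs $c(i)$, continuing from $i$ to $j$ costs $g(i,j)$, and the discount factor is $\alpha\in(0,1)$. Define

$$(FQ)(i)=\sum_j p_{ij}\big(g(i,j)+\alpha\min\{c(j),Q(j)\}\big).$$

Let $\Phi$ be an $n\times s$ matrix of rank $s$ with rows $\phi(i)'$. Let $\Pi$ be the projection on its range with respect to the norm $\|Q\|_\pi^2=\sum_i\pi(i)Q(i)^2$. By [TV99], $\Pi F$ is a contraction of modulus $\alpha$ in this norm, so there is a unique $r^*$ with

$$\Phi r^*=\Pi F(\Phi r^*).\tag{1}$$

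We write $\|r\|=\|\Phi r\|_\pi$. The *greedy decision* of $r$ at state $j$ is stop if $c(j)\le\phi(j)'r$, and continue otherwise.

We observe one trajectory $x_0,x_1,\ldots$ of the unstopped chain. *Sample* $k$ is the transition $(x_k,x_{k+1})$, and $N_{ij}(t)$ is the number of samples $k\le t$ equal to $(i,j)$. Only pairs with $p_{ij}>0$ are considered. With probability 1 (w.p.1),

$$\frac{N_{ij}(t)}{t+1}\to\pi(i)p_{ij}\qquad\text{for all }i,j.\tag{2}$$

## 3 Least Squares Q-Learning with Frozen Labels

### 3.1 Algorithm

A *freezing rule* assigns to each sample $k$ a time $\tau_k\in\{k,k+1,\ldots,\infty\}$. These times may depend in any way on the trajectory and the iterates. The *label* of sample $k$ at time $t\ge k$ is the greedy decision of $r_{\min\{t,\tau_k\}}$ at $x_{k+1}$. The sample is *frozen* at time $t$ if $\tau_k<t$. Set

$$h_{k,t}(r)=\begin{cases}\min\{c(x_{k+1}),\phi(x_{k+1})'r\}&\text{if sample $k$ is not frozen at time }t,\\ c(x_{k+1})&\text{if it is frozen with label stop},\\ \phi(x_{k+1})'r&\text{if it is frozen with label continue},\end{cases}$$

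and

$$G_t(r)=\arg\min_{v\in\Re^s}\sum_{k=0}^t\Big(\phi(x_k)'v-g(x_k,x_{k+1})-\alpha h_{k,t}(r)\Big)^2.\tag{3}$$

An *initialization* is an arbitrary choice of $t_0$ and $r_0,\ldots,r_{t_0}$. For $t\ge t_0$, the algorithm is

$$r_{t+1}=H_t(r_t),\qquad H_t(r)=(1-\gamma)r+\gamma G_t(r).\tag{4}$$

Throughout, $\gamma\in(0,\frac2{1+\alpha})$ is a fixed stepsize. We put $r_{t+1}=r_t$ at the finitely many times when the minimizer in (3) is not unique.

The frozen samples enter (3) only through running sums of vectors and $s\times s$ matrices, so they need not be stored. Three rules are of particular interest.

- *Full repartitioning:* $\tau_k=\infty$. This is the main algorithm of [YB07].
- *Window rules:* given integers $m_t\ge0$ with $t-m_t$ nondecreasing, sample $k$ is frozen at time $t$ if and only if $k<t-m_t$. Constant $m_t$ gives the variants of [YB07, Section 4.1].
- *The one-sided rule:* $\tau_k$ is the first time at which sample $k$ is labelled continue. Only samples labelled stop are stored, and each label changes at most once.

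Let $S_j(t)$ be the number of samples with $x_{k+1}=j$ that are frozen at time $t$ with label stop. We say that the rule has *level* $\varepsilon\in[0,1]$ on a trajectory if

$$\limsup_{t\to\infty}\frac{S_j(t)}{t}\le\varepsilon\,\pi(j)\qquad\text{for all }j.\tag{5}$$

The one-sided rule has level 0. Under (2), every rule has level 1, and a window rule has level $\limsup_t(1-m_t/t)$ or 0, whichever is larger.

**Proposition 1.** *Consider any trajectory satisfying (2), any initialization, and any rule of level $\varepsilon$. If*

$$\alpha^2\Big(1+\frac{\varepsilon}{16}\Big)<1,\tag{6}$$

*then $r_t\to r^*$. In particular, w.p.1:*

*(i) every rule that never freezes a stop label converges, for all $\alpha<1$;*

*(ii) every rule converges if $\alpha\le0.97$.*

Condition (6) holds whenever $\varepsilon\le32(1-\alpha)/\alpha$, because $1+\varepsilon/16<(1+\varepsilon/32)^2$ for $\varepsilon>0$.

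### 3.2 Convergence Proof

We first show that the iterates move slowly, even when many samples are frozen at the same time.

**Lemma 1.** *There are $\eta>0$ and $\beta\in(0,1)$, depending only on the problem and $\gamma$, with the following property. Suppose that $t_1\ge\max\{t_0,1\}$ and that the frequencies in (2) are within $\eta$ of their limits for all $t\ge t_1$. Then, for every rule and all $t\ge t_1$, the mapping $H_t$ is a contraction of modulus $\beta$, and*

$$\|r_t\|\le C,\qquad\|r_{t+1}-r_t\|\le C\big(\beta^{t-t_1}+1/t\big).$$

*The constant $C$ depends only on the problem, $\gamma$, and a bound on $\|r_{t_1}\|$.*

*Proof.* In all three cases, $|h_{k,t}(r)-h_{k,t}(\bar r)|\le|\phi(x_{k+1})'(r-\bar r)|$. Least squares fitting is an orthogonal projection in $\Re^{t+1}$, so

$$\sum_{k=0}^t\Big(\phi(x_k)'\big(G_t(r)-G_t(\bar r)\big)\Big)^2\le\alpha^2\sum_{k=0}^t\big(\phi(x_{k+1})'(r-\bar r)\big)^2.\tag{7}$$

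Choose $\hat\alpha>\alpha$ with $\beta=|1-\gamma|+\gamma\hat\alpha<1$. After division by $t+1$, both quadratic forms in (7) are close to $\|\cdot\|^2$ when $\eta$ is small. Then $G_t$ has modulus $\hat\alpha$ and $H_t$ has modulus $\beta$. The vectors $H_t(0)$ are uniformly bounded, so $r_t$ is bounded.

A sample with $\tau_k=t$ is frozen with the greedy decision of $r_t$. Hence $h_{k,t+1}(r_t)=h_{k,t}(r_t)$ for all $k\le t$. The regressions defining $G_{t+1}(r_t)$ and $G_t(r_t)$ thus differ by one bounded data point, and their solutions differ by $O(1/t)$. It follows that

$$\|r_{t+2}-r_{t+1}\|\le\beta\|r_{t+1}-r_t\|+O(1/t),$$

which gives the second estimate. □

#### Limit Paths

An *excursion* of a continuous real function is a maximal open interval on which it is nonzero. We call it positive or negative according to the sign of the function.

**Lemma 2.** *Assume (2) and (5). Every sequence of times tending to infinity has a subsequence $t_\nu$ along which*

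$$\Phi r_{\lfloor t_\nu e^u\rfloor}\to Q(u)$$

*locally uniformly in $u\in\Re$, where $Q$ is bounded and Lipschitz. With $z_j(u)=Q(u)(j)-c(j)$, there are functions $\rho_{ij}:\Re\to[0,1]$ such that:*

*(a) on each excursion of $z_j$, the function $e^u\rho_{ij}(u)$ is constant;*

*(b) on each negative excursion of $z_j$, we have $\sum_i\pi(i)p_{ij}\rho_{ij}(u)\le\varepsilon\pi(j)$;*

*(c) with $\Gamma_{ij}=\rho_{ij}|z_j|$ and $\bar\Gamma(i)=\sum_jp_{ij}\Gamma_{ij}$, we have for every $u$*

$$Q=\Pi\big(FQ+\alpha\bar\Gamma\big).\tag{8}$$

*Proof.* Lemma 1 and the Arzelà–Ascoli theorem give $Q$.

Call a label *wrong* at time $t$ if it differs from the greedy decision of $r_t$. Let $W_{ij}(t)$ count the samples $k\le t$ equal to $(i,j)$ whose labels are wrong. We claim that

$$W_{ij}(t+1)=W_{ij}(t)\quad\text{if $r_t$ and $r_{t+1}$ have the same greedy decision at }j.\tag{9}$$

Indeed, samples with $\tau_k\le t$ keep their labels. The others, including the new sample, are counted at neither time.

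Pass to a further subsequence along which $W_{ij}/N_{ij}$, evaluated at $\lfloor t_\nu e^u\rfloor$, converges for every rational $u$. On a compact subinterval of an excursion of $z_j$, the numerator is constant for large $\nu$ by (9). The denominator is asymptotic to $\pi(i)p_{ij}t_\nu e^u$. So the ratio converges throughout the excursion, to a limit $\rho_{ij}$ satisfying (a). Put $\rho_{ij}=0$ where $z_j=0$.

On a negative excursion, the wrong labels are frozen stop labels, so (5) gives (b).

A wrong label selects the larger of $c(j)$ and $\phi(j)'r_t$. The sum of $h_{k,t}(r_t)$ over the samples equal to $(i,j)$ is therefore

$$N_{ij}(t)\min\{c(j),\phi(j)'r_t\}+W_{ij}(t)\,|\phi(j)'r_t-c(j)|.$$

Since $G_t(r_t)-r_t\to0$ by Lemma 1, passing to the limit in the normal equations of (3) gives (c). □

#### Two Inequalities for a Single Excursion

By (a), wrong labels are diluted at the rate $e^{-u}$. The next lemma measures the effect of this dilution on velocities. Part (i) corresponds to wrong continue labels and part (ii) to wrong stop labels. For (ii) we use the classical Riccati method for Hardy-type inequalities (see, e.g., Beesack [Bee61]).

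**Lemma 3.** *Let $z$ be Lipschitz on $[0,T]$ with $z(0)=0$.*

*(i) If $y(u)=e^{-u}z(u)$, then $\int_0^T\dot y^2\,du\le\int_0^T\dot z^2\,du$.*

*(ii) If $y(u)=(1-e^{-u})z(u)$, then $\int_0^T\dot y^2\,du\le\frac{17}{16}\int_0^T\dot z^2\,du$.*

*Proof.* Write $\rho=e^{-u}$. Part (i) follows by integrating the identity

$$\dot y^2=\rho^2\dot z^2-\rho^2z^2-\frac{d}{du}\big(\rho^2z^2\big).$$

For (ii), let $d(\rho)=\frac{17}{16}-(1-\rho)^2>0$. Since $\dot y=(1-\rho)\dot z+\rho z$,

$$\tfrac{17}{16}\dot z^2-\dot y^2=d(\rho)\dot z^2-\rho(1-\rho)z^2-\frac d{du}\big(\rho(1-\rho)z^2\big).\tag{10}$$

For $\rho\in(0,1)$ define

$$\psi(\rho)=\frac{\rho}{1-\rho}+\frac{\rho^2(13+3\rho)}{2(1+10\rho)}=\frac{\rho A}{B},$$

where $A=2+33\rho-10\rho^2-3\rho^3$ and $B=2(1-\rho)(1+10\rho)$. Differentiation gives

$$\frac{d\psi}{d\rho}-(1-\rho)=\frac{\rho X}{B^2},\qquad X=64+402\rho+580\rho^2-1082\rho^3+520\rho^4.$$

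Multiplying out, we find $8\big(d(\rho)X-A^2\big)=\rho Y$, where

$$\begin{aligned}Y&=169-2182\rho+10899\rho^2-20908\rho^3+16496\rho^4-4232\rho^5\\&=(13-84\rho+84\rho^2)^2+2\rho+\rho^2\Big[71+(1-\rho)(1588-5208\rho+4232\rho^2)\Big].\end{aligned}$$

The last quadratic has minimum $1588-5208^2/16928>-15$, so $Y>0$ on $(0,1)$. Hence

$$\rho\,\frac{d\psi}{d\rho}\ge\rho(1-\rho)+\frac{\psi^2}{d(\rho)}.$$

Combined with $2\psi z\dot z\le d(\rho)\dot z^2+\psi^2z^2/d(\rho)$, this yields

$$\frac d{du}\big(\psi z^2\big)=2\psi z\dot z-\rho\,\frac{d\psi}{d\rho}\,z^2\le d(\rho)\dot z^2-\rho(1-\rho)z^2.$$

By (10),

$$\tfrac{17}{16}\dot z^2-\dot y^2\ge\frac d{du}\Big[\big(\psi-\rho(1-\rho)\big)z^2\Big].$$

The expression in brackets is nonnegative. It tends to 0 as $u\downarrow0$, because $\psi=O(1/u)$ and $z^2=O(u^2)$. Integration proves (ii). □

#### An Energy Argument

*Proof of Proposition 1.* It is enough to show that every limit path of Lemma 2 is identically $\Phi r^*$.

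Let $y_{ij}=\min\{z_j,0\}+\Gamma_{ij}$. Then $y_{ij}=\mu_{ij}z_j$, where $\mu_{ij}=1-\rho_{ij}$ if $z_j<0$ and $\mu_{ij}=\rho_{ij}$ otherwise. By (a), we have almost everywhere on each excursion

$$\dot y_{ij}=\mu_{ij}\dot z_j-\Gamma_{ij}.\tag{11}$$

These derivatives are uniformly bounded, and $|y_{ij}|\le|z_j|$. So $y_{ij}$ is Lipschitz on $\Re$, and $\dot y_{ij}=\dot z_j=0$ almost everywhere on $\{z_j=0\}$.

The $i$th component of $FQ+\alpha\bar\Gamma$ equals $\alpha\sum_jp_{ij}y_{ij}$ plus a constant. Differentiating (8), and using the nonexpansiveness of $\Pi$ and Jensen's inequality, we obtain

$$\sum_j\pi(j)\dot z_j^2\le\alpha^2\sum_{i,j}\pi(i)p_{ij}\dot y_{ij}^2\quad\text{almost everywhere}.\tag{12}$$

We integrate over a finite interval $[a,b]$, one excursion at a time.

Consider an excursion of $z_j$ with left endpoint $u_0\in[a,b)$, and let $I$ be its intersection with $[a,b]$. On it, $\rho_{ij}(u)=\kappa_ie^{-(u-u_0)}$ with $\kappa_i\in[0,1]$. If the excursion is positive, Lemma 3(i) gives $\int_I\dot y_{ij}^2\le\int_I\dot z_j^2$. If it is negative, then

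$$y_{ij}=(1-\kappa_i)z_j+\kappa_i\big(1-e^{-(u-u_0)}\big)z_j.$$

Convexity of the square and Lemma 3(ii) give $\int_I\dot y_{ij}^2\le(1+\kappa_i/16)\int_I\dot z_j^2$. Letting $u\downarrow u_0$ in (b) gives $\sum_i\pi(i)p_{ij}\kappa_i\le\varepsilon\pi(j)$. For either sign, therefore,

$$\sum_i\pi(i)p_{ij}\int_I\dot y_{ij}^2\le\Big(1+\frac\varepsilon{16}\Big)\pi(j)\int_I\dot z_j^2.$$

There remains at most one excursion of $z_j$, the one containing $a$. For $u\ge a$ in this excursion, (11) and (a) give $\dot y_{ij}^2\le\dot z_j^2+C\Gamma_{ij}$ and $\Gamma_{ij}(u)\le Ce^{-(u-a)}$. Here $C$ depends only on the bounds for $z$ and $\dot z$. Substituting in (12), we get

$$\Big(1-\alpha^2\big(1+\tfrac\varepsilon{16}\big)\Big)\int_a^b\|\dot Q\|_\pi^2\,du\le C'\sum_{i,j}\int_0^\infty\min\{\Gamma_{ij}(a+v),e^{-v}\}\,dv,\tag{13}$$

with $C'$ independent of $a$ and $b$. The right-hand side is bounded, so (6) implies $\int_{-\infty}^\infty\|\dot Q\|_\pi^2\,du<\infty$.

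Next we claim that

$$\Gamma_{ij}(u)^2\le\int_{-\infty}^u\dot z_j^2\,dv.\tag{14}$$

This is clear if $z_j(u)=0$. Otherwise let $u-\ell$ be the left endpoint of the excursion containing $u$. By (a) and $\rho_{ij}\le1$, we have $\rho_{ij}(u)\le e^{-\ell}$, which settles the case $\ell=\infty$. For finite $\ell$, the Cauchy–Schwarz inequality gives $z_j(u)^2\le\ell\int_{-\infty}^u\dot z_j^2$, and (14) follows from $\ell e^{-2\ell}\le1$.

By (14), $\Gamma_{ij}(u)\to0$ as $u\to-\infty$. By dominated convergence, the right-hand side of (13) tends to 0 as $a\to-\infty$. Thus $Q$ is constant, and (14) now gives $\Gamma_{ij}\equiv0$. Equation (8) reduces to (1), so $Q\equiv\Phi r^*$.

Statements (i) and (ii) are the cases $\varepsilon=0$ and $\varepsilon=1$, since $0.97^2\cdot\frac{17}{16}<1$. □

**Remark 1.** With one feature, every rule converges for every $\alpha<1$. Indeed, (8) and (11) give

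$$(I-\alpha\Pi P_\mu)\dot Q=\Pi FQ-Q,\qquad(P_\mu)_{ij}=p_{ij}\mu_{ij}.$$

For $s=1$, the operator on the left acts on the range of $\Phi$ as a scalar in $[1-\alpha,1+\alpha]$. Hence $V=\|Q-\Phi r^*\|_\pi^2$ satisfies $\dot V\le-2\frac{1-\alpha}{1+\alpha}V$. Being bounded on all of $\Re$, it vanishes.

### 3.3 Comparison to Full Repartitioning

Let $\bar G_t$, $\bar H_t$, and $\bar r_t$ denote the mappings and iterates of full repartitioning, with the same trajectory and stepsize. Call $j$ a *tie state* if $c(j)=\phi(j)'r^*$.

**Proposition 2.** *W.p.1, the following hold for every rule and initialization for which $r_t\to r^*$.*

*(i) If there are no tie states, then $t\|r_t-\bar r_t\|$ is bounded.*

*(ii) In all cases, $\|r_t-r^*\|=O\big(\sqrt{\log\log t/t}\big)$.*

*Proof.* At a state that is not a tie state, the greedy decision is eventually constant. By (9), the number of wrong labels there is bounded.

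If there are no tie states, it follows that $H_t(r_t)=\bar H_t(r_t)+O(1/t)$. Then $\|r_{t+1}-\bar r_{t+1}\|\le\beta\|r_t-\bar r_t\|+O(1/t)$, which proves (i).

For (ii), the inequality

$$\big|h_{k,t}(r_t)-\min\{c(x_{k+1}),\phi(x_{k+1})'r^*\}\big|\le|\phi(x_{k+1})'(r_t-r^*)|$$

holds if the label is not wrong, and it also holds if $x_{k+1}$ is a tie state. It therefore fails for a bounded number of samples. The argument for (7) gives

$$\|r_{t+1}-r^*\|\le\beta\|r_t-r^*\|+\gamma\|\bar G_t(r^*)-r^*\|+O(1/t).$$

The vector $\bar G_t(r^*)$ is a smooth function of the frequencies in (2), and it equals $r^*$ at their limits. The law of the iterated logarithm for finite Markov chains now gives (ii). □

In the absence of ties, the one-sided rule thus has the same $\sqrt t$-scaled limit distribution as full repartitioning, for every $\alpha<1$. The fraction of samples that it stores is asymptotically at most the steady-state probability of the stopping set $\{j\mid c(j)\le\phi(j)'r^*\}$.

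## 4 Rules That Fail to Converge

Both examples have two features. We identify $\Re^2$ with the complex plane, so that $\phi'r=\operatorname{Re}(\bar\phi r)$, and we write $\mathrm i$ for the imaginary unit. In both examples $g=0$ and $c>0$, so $r^*=0$.

### 4.1 Freezing Too Many Stop Labels

The first example shows that the constant in Proposition 1 cannot be improved by a factor of four.

**Proposition 3.** *Suppose that $126(1-\alpha)/\alpha\le\varepsilon\le1$. There is a problem with two features and all $p_{ij}>0$ that has the following property. For every $\delta>0$, there are an initialization and a rule of level $\varepsilon$ under which $r_t$ fails to converge with probability at least $1-\delta$.*

*Proof.* For $n\ge3$ let $\omega=e^{2\pi\mathrm i/n}$ and $q=e^{4\pi/n}$. For $R\ge1$ define

$$Z_n(R)=\frac2{nR}\sum_{l=1}^n\omega^{-l}\Big[\varepsilon q^{-l}+(1-\varepsilon q^{-l})\min\big\{1,R\cos\tfrac{2\pi l}n\big\}\Big].$$

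As $n\to\infty$,

$$Z_n(1)\to1+\frac\varepsilon\pi\int_0^{2\pi}e^{-(2+\mathrm i)\theta}(1-\cos\theta)\,d\theta=1+\varepsilon(1-e^{-4\pi})\frac{1-3\mathrm i}{40\pi}.$$

The real part of this limit exceeds $1+\varepsilon/126\ge1/\alpha$. We can therefore fix $n$, and then $R>1$, so that $Z=Z_n(R)$ satisfies $\alpha|Z|\cos(\pi/n)>1$. The point $1/(\alpha Z)$ is then interior to the polygon with vertices $\omega^l$. Hence

$$\frac1{\alpha Z}=\sum_{l=0}^{n-1}\lambda_l\omega^l$$

for a probability vector $\lambda$ with positive entries.

*The problem.* The states are the integers modulo $n$, with $\phi(j)=\omega^j$ and $c(j)=1$. The chain moves from $j+l$ to $j$ with probability $\lambda_l$. Its steady-state distribution is uniform, and $\sum_j\pi(j)\phi(j)\phi(j)'=\frac12I$. In steady state, the mean of $\phi(x_k)$ given $x_{k+1}=j$ is $\omega^j/(\alpha Z)$.

*The rule.* For a large integer $T$, let $T_j=\lfloor Tq^j\rfloor$, $j\ge0$, and set

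$$\tau_k=\min\{T_j\mid j\equiv x_{k+1}\ (\mathrm{mod}\ n),\ k\le\varepsilon T_j\}.$$

Only samples $k\le\varepsilon t$ can be frozen at time $t$, so the rule has level $\varepsilon$ w.p.1. Take $t_0=T_{n-1}$. Put $r_{T_j}=R\omega^j$ for $0\le j<n$, and set the other initial iterates to 0.

Let $E$ be the event that the frequencies in (2) are within $\eta'$ of their limits for all $t\ge\lfloor\varepsilon T\rfloor$, where $\eta'\le\eta$ is chosen below. We show by induction that on $E$,

$$|r_{T_j}-R\omega^j|<R-1\qquad\text{for all }j\ge0.\tag{15}$$

Note that (15) makes stop the greedy decision of $r_{T_j}$ at state $j$.

On $E$, Lemma 1 bounds $|r_t|+R$ by a constant $C$ independent of $T$ and $\eta'$. Fix $M$ with $C\beta^M<(R-1)/2$, and take $T$ so large that $T_j-M>T_{j-1}$ for all $j\ge1$.

Let $j\ge n$, and suppose that (15) holds for all smaller indices. Let $T_j-M\le t<T_j$ and $1\le l\le n$. The frozen samples with $x_{k+1}\equiv j-l$ are exactly those with $k\le\varepsilon T_{j-l}$, and all of them are labelled stop. Hence $G_t(R\omega^j)$ differs from

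$$\frac{2\alpha}n\sum_{l=1}^n\frac{\omega^{j-l}}{\alpha Z}\Big[\varepsilon q^{-l}+(1-\varepsilon q^{-l})\min\big\{1,R\cos\tfrac{2\pi l}n\big\}\Big]=R\omega^j$$

by $O(\eta'+M/T)$, uniformly in $j$. The norm $\|\cdot\|$ is here a multiple of $|\cdot|$, so Lemma 1 gives

$$|r_{t+1}-R\omega^j|\le\beta|r_t-R\omega^j|+O(\eta'+M/T).$$

Iterating $M$ times proves (15), provided that $\eta'$ is small and $T$ is large.

With $\eta'$ so fixed, the probability of $E$ tends to 1 as $T\to\infty$. On $E$, a limit $r$ of the iterates would satisfy $\phi(j)'r\ge1$ for all $j$. This is impossible, because $\sum_j\phi(j)=0$. □

On the event $E$, no continue label is ever frozen. The failure is caused by stop labels alone.

### 4.2 Time Windows

The preceding rule chooses samples by their states, whereas a window rule uses only their age. Nevertheless, the safe fraction for windows is also of order $1-\alpha$. We have not tried to optimize the constant.

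**Proposition 4.** *Consider a window rule with $m_t/t\to1-\varepsilon$, where $\varepsilon\in(0,1]$, and suppose that $1-\alpha\le10^{-7}\varepsilon$. There is a problem with two features such that, for every sufficiently large $t_0$, the iterates started from $r_0=\cdots=r_{t_0}=(1,0)'$ do not converge.*

*Proof.* Let $D=\lceil3\cdot10^5/\varepsilon\rceil$. The chain is a deterministic cycle made of eight blocks of $D$ consecutive states. The states of block $l$ have feature $e^{\mathrm i\pi l/4}$, and block $l+1$ is followed by block $l$, modulo 8.

For $j$ modulo 4, *group* $j$ consists of block $2j$ without its first state. Put $c=1$ on the four groups. On the other states put $c=\infty$ for the moment. Lemma 1 remains valid, and it bounds the iterates uniformly over all large $t_0$. We can then replace $\infty$ by a large finite cost without changing any iterate.

*The equation satisfied by the iterates.* Let $Q_j(t)=\operatorname{Re}(\mathrm i^{-j}r_t)$, so that $Q_{j+2}=-Q_j$. Among the samples with $x_{k+1}$ in group $j$, let $K_j(t)$ count those frozen with label stop, and let $\tilde K_j(t)$ count all those labelled stop. Define

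$$w_j(t)=\frac{2\sqrt2D}{t}K_j(t),\qquad f_j(t)=\frac{2\sqrt2D}t\tilde K_j(t)\big(Q_j(t)-1\big).$$

Then $f_j\ge0$ if $Q_j\ge1$, and $f_j=w_j(Q_j-1)$ if $Q_j\le1$. The count $K_j$ is nondecreasing, and $K_j(t+1)=K_j(t)$ if $Q_j(t)<1$.

The predecessor of each state in group $j$ has feature $\mathrm i^j$. Summing over the cycle in the normal equations of (3), we find

$$G_t(r_t)=\alpha\Big(1-\frac1D+\frac{e^{\mathrm i\pi/4}}D\Big)r_t-\frac\alpha{\sqrt2D}\sum_{j=0}^3\mathrm i^jf_j+O(1/t).$$

Equivalently,

$$(\kappa-\mathrm i)r_t+\sum_{j=0}^3\mathrm i^jf_j=\frac{\sqrt2D}{\alpha\gamma}(r_t-r_{t+1})+O(1/t),$$

where $\kappa=\sqrt2-1+\sqrt2D(1-\alpha)/\alpha\in[0.4,0.5]$.

By Lemma 1, there is a fixed $M$ such that, for all large $t_0$, the right-hand side has modulus at most $0.1$ when $t\ge t_0+M$. For such $t$ and any $j$, writing $a=Q_j(t)$ and $b=Q_{j+1}(t)$, we have

$$|\kappa a+b+f_j-f_{j+2}|\le0.1,\tag{16}$$

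$$|\kappa b-a+f_{j+1}-f_{j-1}|\le0.1.\tag{17}$$

*The phases.* Let $L=\varepsilon(D-1)/(2\sqrt2)>10^5$. Call $T\ge t_0+M$ a *$j$-time* if

$$w_j(T)\ge L/3,\qquad w_{j-1}(T)\le40,\qquad w_{j+2}(T)\le0.1.$$

The initial vector stops in group 0 only, and $o(t_0)$ samples are frozen between $t_0$ and $t_0+M$. As $t_0\to\infty$, therefore, $w_0(t_0+M)\to L$ and the other $w_j(t_0+M)$ tend to 0. So $t_0+M$ is a 0-time.

Let $T$ be a $j$-time, and let $T'\le\infty$ be the first later time at which $w_j<40$. Since $K_j$ is nondecreasing, $T'>LT/120>800T$.

We first show by induction on $t$ that

$$a>0.9\quad\text{and}\quad b>-1\qquad\text{for }T\le t<T'.\tag{18}$$

If (18) holds before time $t$, then $K_{j+2}$ and $K_{j-1}$ are constant on $[T,t]$, so

$$w_{j+2}(t)\le0.1,\qquad w_{j-1}(t)\le40T/t.\tag{19}$$

Suppose that $a<1$. If $b>1$, then $f_{j+1}\ge0\ge f_{j-1}$, and (17) gives $\kappa b\le a+0.1$. Thus $b\le2.75$ in any case. Also $-f_{j+2}\le0.2$ by (19). Now (16) yields

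$$40(1-a)\le-f_j\le0.5+2.75+0.2+0.1<4.$$

Hence $a>0.9$. If $b\le-1$, then $f_{j+1}\le0\le f_{j-1}$, and the expression in (17) is below $-1.3$, a contradiction. This proves (18).

Now let $400T\le t<T'$, so that $w_{j-1}(t)\le0.1$. If $b\le1$, the expression in (17) is at most $0.5-0.9+0.2=-0.2$, again a contradiction. So $b>1$. Then (16) forces $f_j<0$, which implies $a<1$. Consequently $K_j$ is constant from time $400T$ until $T'$, and $T'$ is finite.

Between times $\lceil T'/2\rceil$ and $T'$, the rule freezes $(\varepsilon/2+o(1))T'$ consecutive samples. Those in group $j+1$ are labelled stop, since $b>1$. For large $t_0$, it follows that $w_{j+1}(T')\ge(\frac12-o(1))L\ge L/3$. Moreover, $w_j(T')<40$, and $w_{j+3}(T')=w_{j-1}(T')\le0.1$ by (19). Thus $T'$ is a $(j+1)$-time.

By induction, each $Q_j(t)$ exceeds 1 at arbitrarily large times. Since $Q_2=-Q_0$, the iterates do not converge. □

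**Remark 2.** Both examples prescribe the iterates during an initial period, which may be arbitrarily long. The failures are therefore not caused by poorly estimated transition frequencies. The case $\varepsilon=1$ of Proposition 4 covers all windows with $m_t=o(t)$.

## 5 Conclusions

Repartitioning in least squares Q-learning is needed only to correct decisions to stop. Decisions to continue can be made permanent for every discount factor, and in the absence of ties this changes the iterates by only $O(1/t)$. The largest fraction of stop decisions that can be made permanent, over all problems, rules, and initializations, lies between $\min\{1,32(1-\alpha)/\alpha\}$ and $126(1-\alpha)/\alpha$. A time window, which ignores the labels, must in the worst case cover all but a fraction of order $1-\alpha$ of the history.

We have not determined the exact constant. In particular, the discount factor beyond which some freezing rule can fail is located here only between $4/\sqrt{17}\approx0.970$ and $126/127\approx0.992$.
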